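# A Kraft Inequality for Vectorized Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vectorized particle filter of Boreale and Collodi advances the particles of a Probabilistic Program Graph by issuing all $k$ transitions, under masks, at every step. We ask how many of these vector instructions are necessary. For reducible graphs, which include those of structured programs, we give the exact asymptotic answer. In the worst case, completing $N$ runs of at most $t$ steps, with $k\le N\le\exp(o(t))$, takes $\big(\sum_e 1/g(e)+o(1)\big)t$ instructions, where $g(e)$ is the length of the shortest cycle through transition $e$. This rate is attained by a random schedule that never inspects the particles, and every schedule defines a Feynman–Kac model that approximates the trace semantics. When expected transition counts are known, a convex program gives the asymptotically optimal worst-case mean latency on reducible graphs. On irreducible graphs our latency bounds hold up to a factor $O(\log k\log\log k)$, and a factor $\Omega(\log k)$ is sometimes necessary.

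## 1 Introduction

Probabilistic Program Graphs (PPGs) describe probabilistic programs as finite automata, with sampling on the transitions and conditioning at the nodes. Boreale and Collodi [3] give them a semantics over infinite traces and approximate it by Feynman–Kac (FK) models. From these models they derive VPF, a vectorized particle filter. In their cost model, applying one transition to an array of $N$ particles is a single instruction, however few particles take that transition.

VPF runs in *lock-step*: to advance each particle by one step, it issues every transition of the graph. Thus $t$ steps on a graph with $k$ transitions take $kt$ instructions, although each particle uses only $t$ of them. How much of this factor $k$ is unavoidable?

Counting gives a lower bound. If the shortest cycle through a transition $e$ has length $g(e)$, a particle can use $e$ about $t/g(e)$ times in $t$ steps. A population containing such a particle for every $e$ needs about $t\sum_e1/g(e)$ instructions. This argument ignores the order of the instructions, which must suit all particles at once. Our main result is that, on reducible graphs and for subexponentially many particles, order costs nothing asymptotically. As with Kraft's inequality for prefix codes, the counting condition is also sufficient.

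After the preliminaries (Section 2), we show that transitions can be issued in any order without losing the connection to the semantics (Section 3). We then build a random schedule in which each group of transitions is repeated a geometric number of times, nested within the slower groups (Section 4). Dominators allow us to charge all of its delays to the length of the run (Section 5). Sections 6 and 7 treat programs with a known profile and irreducible graphs. Proofs are in Appendix A.

**Main contributions.**

1. The exact worst-case asymptotic cost of vectorized execution on every reducible graph, for arbitrary instruction costs and transition lengths (Theorem 2, Corollary 1). With unit costs and lengths, the cost per step is at most the number of binary branchings, whatever the size of the program.
2. An asymptotically exact minimax bound on mean latency for reducible graphs, given the expected transition counts (Theorem 3).
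3. For arbitrary graphs, upper and lower bounds on the worst possible loss that match up to a factor $O(\log\log k)$ (Theorem 4).

**Related work.** The closest work is that of Sanders [15] on emulating independent threads on a SIMD machine. He optimizes the instruction sequence using Markov chain models of control flow. He shows that the problems are NP-hard in general, and gives heuristics and closed forms for a probabilistic variant. See also [1]. If instructions are drawn independently, the best frequencies follow a square-root rule familiar from broadcast scheduling [2].

For modern accelerators, Radul et al. [13] batch programs by keeping a program counter for each thread. Dance et al. [6] compile MCMC algorithms into finite state machines, analyze the single-loop case, and bundle steps into an ordered pass. Lundén et al. [11] show that, under mild conditions, the placement of resampling does not affect the correctness of sequential Monte Carlo. To our knowledge, no earlier work determines the optimal instruction rate for a general class of control-flow graphs. Examples 2 and 3 show gains of order $k$ over lock-step, repeated ordered passes and independent draws.

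Combinatorially, we seek shortest common supersequences, an NP-hard problem in general [12]. The counting bound resembles the density condition of pinwheel scheduling [9]. Our nested schedules recall Bourdoncle's iteration strategies [4]. Lemma 2 is a multiscale relative of Ramachandran's minimax theorem for feedback arcs in reducible graphs [14]. The upper bound of Section 7 uses Seymour's region growing [16], in the recursive form of [7].

## 2 Preliminaries on program graphs

We recall what we need from [3]. A PPG has a finite set $\mathcal P$ of *checkpoints*, including a start $S$ and a terminated checkpoint $\mathsf{nil}$, and a finite set $E$ of *transitions* between them. Each transition carries a predicate and a Markov kernel on real-valued *stores*. The predicates leaving a checkpoint other than $\mathsf{nil}$ partition the stores. Each checkpoint has a measurable *score function* with values in $[0,1]$, equal to $1$ at $\mathsf{nil}$.

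A *state* $\omega$ is a store together with a checkpoint, and $\mathrm{sc}(\omega)$ is its score. The set $\mathsf T$ of states at $\mathsf{nil}$ is absorbing; we omit the self-loop at $\mathsf{nil}$ from $E$. Every other state enables exactly one transition. Firing it samples a new store and moves to the target checkpoint.

Starting from $\omega_1=(0,S)$, this defines a Markov chain $(\omega_j)$. Let $\mathrm w_j=\prod_{i\le j}\mathrm{sc}(\omega_i)$ and $\mathrm w=\lim_j\mathrm w_j$. The semantics of a nonnegative trace function $\psi$ is
$$[\![S]\!]\psi=\mathbb E[\psi\,\mathrm w]/\mathbb E[\mathrm w].$$
For $h$ supported on $\mathsf T$, the *lifting* $\check h$ is the value of $h$ at the first terminated state, or $0$ if there is none.

The *flow graph* $H=(\mathcal P,E)$ may have loops and parallel edges, and we put $k=|E|$. Walks are words over $E$, cycles are simple directed cycles, and a *run* is a walk from $S$ to $\mathsf{nil}$. We assume that every checkpoint lies on a run, and that $S$ has one outgoing transition and no incoming one. We also assume that $H$ has a cycle, since otherwise one topological pass completes every run.

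We consider programs with $\mathbb E[\mathrm w]>0$ that terminate with posterior probability one. We write $\Gamma$ for the run fired by the trace and $\Pi$ for its posterior law.

Every finitely supported law on the runs of $H$ is the $\Pi$ of some program on $H$. Indeed, take all scores equal to $1$, let the first transition sample the index of a run, and keep a step counter. The predicates then select the next transition from the index and the counter.

**Definition 1 (reducibility).** A checkpoint $y$ *dominates* $x$ if every walk from $S$ to $x$ visits $y$. An edge $u\to v$ is a *back edge* if $v$ dominates $u$, and a *forward edge* otherwise. The graph is *reducible* if its forward edges contain no cycle.

Programs built from sequencing, conditionals and loops, including `break` and `continue`, have reducible flow graphs [8].

## 3 Schedules and Feynman–Kac models

The *vector instruction* $e$ fires transition $e$ in all particles that enable it and leaves the others unchanged. It has a cost $c(e)>0$, independent of the number of particles affected. Costs add over words and sets, so one lock-step iteration costs $c(E)$.

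**Definition 2 (schedule).** A *schedule* $\sigma$ is a finite or infinite word over $E$. We write $\gamma\sqsubseteq\sigma$, and say that $\sigma$ *contains* $\gamma$, if $\gamma$ is a not necessarily contiguous subsequence of $\sigma$. The *latency* $\mathrm{lat}_\sigma(\gamma)$ is the cost of the shortest prefix of $\sigma$ containing $\gamma$, or $\infty$ if there is none. The *truncation error* is $\varepsilon(\sigma)=\Pi(\Gamma\not\sqsubseteq\sigma)$.

Any algorithm built from vector instructions, even with resampling and adaptive choices, can only produce runs contained in the word that it issued. Conversely, every finite word gives an inference algorithm.

**Definition 3 (scheduled FK model).** For $\sigma=e_1\cdots e_n$, define a Markov chain $\xi_0,\dots,\xi_n$ of pairs $(\omega,b)$, starting at $((0,S),1)$. At time $i$, if $\omega$ enables $e_i$, fire it and set $b=1$. Otherwise keep $\omega$ and set $b=0$. The potential $G(\omega,b)$ is $\mathrm{sc}(\omega)$ if $b=1$, and $1$ if $b=0$. For a function $h$ of the state, the filtering distribution is
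$$\phi_\sigma(h)=\frac{\mathbb E\big[h(\xi_n)\prod_{i}G(\xi_i)\big]}{\mathbb E\big[\prod_{i}G(\xi_i)\big]}.$$

For bounded $h$, the particle filter with multinomial resampling converges almost surely to $\phi_\sigma(h)$ as $N\to\infty$ [5, Ch. 11]. The bounds of [3, Section 6] carry over.

**Theorem 1 (scheduled approximation).** *Let $\sigma$ be finite with $\varepsilon(\sigma)<1$. Let $0\le h\le M$ be measurable and supported on $\mathsf T$, and put $\alpha=\phi_\sigma(1_{\mathsf T})^{-1}$. Then*
$$\phi_\sigma(h)\le[\![S]\!]\check h\le\alpha\,\phi_\sigma(h)+M(\alpha-1),\qquad\big|\alpha\,\phi_\sigma(h)-[\![S]\!]\check h\big|\le M\,\varepsilon(\sigma).$$

The same statement holds for $t$ lock-step iterations, with truncation error $\Pi(|\Gamma|>t)$. Our task is to reach this error at a smaller cost.

## 4 Nested random schedules

The construction of this section works on any graph. It takes a linear order $\prec$ on $\mathcal P$, a number $P>0$, and *periods* $p:E\to(0,P]$. Transitions with short periods will be issued often.

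Let $H_s$ be the spanning subgraph formed by the edges with $p(e)\le s$. Its weakly connected components are the *clusters at scale $s$*. The least vertex in the cluster of $v$ is its *leader* $o_s(v)$.

**Definition 4 (nested schedule).** Let $s_1<\dots<s_m=P$ be the distinct numbers among the periods and $P$. Let $O_v$ list the transitions leaving $v$. We define random words
$$B_j=\prod_{v\in\mathcal P}X_{j,v}\,O_v\qquad(j=1,\dots,m),$$
concatenated in the order $\prec$, with every $X_{1,v}$ empty.

For a cluster $D$ at scale $s_j$, let $B_j|_D$ be $B_j$ with all letters erased except the edges of $D$. If $v$ is the leader of $D$, put
$$X_{j+1,v}=Y_1\cdots Y_J\,X_{j,v},\qquad\Pr(J=i)=q(1-q)^i\ \ (i\ge0),\qquad q=s_j/s_{j+1}.$$
Here the $Y_i$ are copies of $B_j|_D$, and all new random choices are independent. For other vertices put $X_{j+1,v}=X_{j,v}$.

The *nested schedule* is an infinite concatenation of independent copies of $B_m$, called *blocks*.

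Extra copies of a cluster are inserted at its leader. A particle that enters the cluster from an earlier checkpoint can use them, while any other particle has already missed them in the current block. The following quantity records the scales at which this happens.

**Definition 5 (toll).** The *toll* of a transition $a:u\to v$ is
$$\rho(a)=\mathrm{Leb}\{s\in(0,p(a)):o_s(v)\preceq u\}.$$
The toll of a walk is the sum of the tolls of its letters.

**Lemma 1 (tolls bound delays).** *A block contains every transition $e$ at least once, and $P/p(e)$ times on average. For every walk $\gamma$, the expected number of blocks needed to contain $\gamma$ is at most $1+\rho(\gamma)/P$. Consequently the nested schedule $\sigma$ satisfies*
$$\mathbb E\,\mathrm{lat}_\sigma(\gamma)\le\big(P+\rho(\gamma)\big)\sum_e\frac{c(e)}{p(e)}.$$

No constant factor is lost per scale. This is what makes an exact result possible at any nesting depth.

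**Example 1.** Consider a loop on checkpoints $0\prec1\prec2$, ignoring its entry and exit. It has a short branch $a:0\to2$, a long branch $b:0\to1$, $d:1\to2$, and a return edge $r:2\to0$. Give $a,r$ period $2$ and $b,d$ period $P=3$.

A block is $(ar)^J abdr$ with $\mathbb EJ=1/2$, so its mean length is $5$. The nonzero tolls are $\rho(r)=2$ and $\rho(d)=1$. The toll of each cycle therefore equals its length. In expectation, a long walk needs at most about $5/3$ instructions per step, against $4$ in lock-step.

## 5 The Kraft inequality

We allow the horizon to be measured with general weights. Counting steps corresponds to $\ell\equiv1$.

**Definition 6 (Kraft sum).** A *length function* is a map $\ell:E\to[0,\infty)$, extended additively, that is positive on every cycle. Let $g(e)$ be the least length of a cycle through $e$, or $\infty$ if there is none. The *Kraft sum* is
$$\mathcal K(\ell)=\sum_{e\in E}\frac{c(e)}{g(e)}.$$

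The next lemma is the only place where reducibility is used.

**Lemma 2 (tolls in reducible graphs).** *Let $H$ be reducible, let $\prec$ be a topological order of its forward edges, and put $p(e)=\min(g(e),P)$. Then $\rho(\gamma)\le\ell(\gamma)$ for every walk $\gamma$ from $S$.*

**Theorem 2 (Kraft inequality).** *Let $\ell$ be a length function and $\mathcal K=\mathcal K(\ell)$.*

*(a) If $H$ is reducible, then for every $P>0$ there is a random schedule $\sigma$ such that every walk $\gamma$ from $S$ satisfies*
$$\mathbb E\,\mathrm{lat}_\sigma(\gamma)\le\big(1+\ell(\gamma)/P\big)\big(\mathcal KP+c(E)\big).\tag{1}$$
*For $P=\sqrt{t\,c(E)/\mathcal K}$ and $\ell(\gamma)\le t$, this is at most $\big(\sqrt{\mathcal Kt}+\sqrt{c(E)}\big)^2$.*

*(b) If $H$ is reducible, then for every $\delta>0$ there is $\eta>0$ with the following property. For all large $t$, there is a random word of cost at most $(\mathcal K+\delta)t$ that contains any given walk from $S$ of length at most $t$ with probability at least $1-\exp(-\eta t)$.*

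*(c) On any graph, for $t\ge2\ell(E)$, there is a set of at most $k$ runs of length at most $t$ such that every word containing them all costs at least $\mathcal Kt-A$. Here $A=2\mathcal K\ell(E)+c(E)$.*

The schedules in (a) and (b) do not depend on the kernels, predicates or scores of the program. The lower bound holds even for a scheduler that knows the runs in advance.

**Corollary 1 (optimal rate).** *Let $H$ be reducible.*

*(i) Let $V(t,N)$ be the maximum, over sets of at most $N$ runs of length at most $t$, of the least cost of a word containing them all. If $k\le N\le\exp(o(t))$, then $V(t,N)/t\to\mathcal K(\ell)$ as $t\to\infty$.*

*(ii) For every program on $H$, the random word $\sigma$ of Theorem 2(b) satisfies*
$$\mathbb E\,\varepsilon(\sigma)\le\Pi(\ell(\Gamma)>t)+\exp(-\eta t).$$
*Conversely, for each large $t$, some program on $H$ has $\ell(\Gamma)\le t$ almost surely, and $\varepsilon(\sigma)\ge1/k$ for every word of cost below $\mathcal Kt-A$.*

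Part (ii) places no restriction on the number of particles. With $\ell\equiv1$, it matches the truncation error of VPF up to an exponentially small term, at a cost per step of $\mathcal K+\delta$ instead of $c(E)$.

**Example 2.** Take unit costs and lengths. Then
$$\mathcal K\le k-|\mathcal P|+1=\sum_{v\ne\mathsf{nil}}(\mathrm{outdeg}(v)-1),$$
the number of binary branchings. To see this, repeatedly take an uncovered edge of least finite $g$, and cover a shortest cycle through it. The newly covered edges contribute at most $1$ to $\mathcal K$. The chosen cycles are linearly independent circulations, so there are at most $k-|\mathcal P|+1$ of them.

For instance, consider a loop that chooses between a branch of one transition and a branch of $n$ transitions. Here $\mathcal K=2$. Lock-step costs more than $n$ per step. In the worst case, so does repeating a fixed permutation of $E$, or drawing instructions independently from a fixed law.

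**Remark 1.** The upper restriction on $N$ cannot be dropped. In Example 1 we have $\mathcal K=5/3$. Suppose that a word contains *all* runs of at most $t$ steps, and build a run while reading it. Take the short branch if a letter $b$ comes before the next $r$, and the long branch otherwise.

A short iteration has two steps and passes at least one $b$ and one $r$. A long iteration has three steps and passes at least one $b$ and two $r$'s. Hence $b$ and $r$ together occur at least $t-O(1)$ times. The letters $a$ and $d$ occur at least $t/2-O(1)$ and $t/3-O(1)$ times. The word therefore has length at least $\frac{11}{6}t-O(1)$.

## 6 Profile-guided schedules

We are free to choose $\ell$, and should give small lengths to transitions that are fired often. The *profile* of a program is the vector $f$, where $f(e)$ is the expected number of occurrences of $e$ in $\Gamma$ under $\Pi$. The *mean latency* of $\sigma$ is $\mathbb E_\Pi\,\mathrm{lat}_\sigma(\Gamma)$. It is the area under the curve of truncation error against cost. Define
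$$\mathcal K^*(f)=\inf_\ell\,(f\cdot\ell)\,\mathcal K(\ell)=\inf\{f\cdot\ell:\mathcal K(\ell)\le1\}.$$
Each $g(e)$ is concave in $\ell$, so the last expression is a convex program.

Over long executions, a normalized profile approaches a *circulation*, that is, a nonnegative vector with equal inflow and outflow at every checkpoint.

**Theorem 3 (minimax latency).**

*(a) Let $H$ be reducible, let $f$ be a finite profile, and let $\delta>0$. There is a random schedule whose expected mean latency, on every program on $H$ with profile $f$, is at most*
$$\big(\sqrt{\mathcal K^*(f)}+\sqrt{c(E)}\big)^2+\delta.$$

*(b) Let $f\neq0$ be a circulation on any graph $H$. There are programs $\mathbf G_M$ on $H$, with profiles $L_Mf+O(1)$ and $L_M\to\infty$, on which every schedule has mean latency at least $(\mathcal K^*(f)-o(1))L_M$.*

Fixing a nearly optimal $\ell$ shows that $\mathcal K^*(L_Mf+O(1))\le(\mathcal K^*(f)+o(1))L_M$. The two bounds therefore agree to first order on reducible graphs. These are worst-case statements: a particular program, such as a deterministic one, can be cheaper than its profile suggests.

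**Example 3.** Since $g(e)\ge\ell(e)$, we always have
$$\mathcal K^*(f)\le\Big(\sum_e\sqrt{c(e)f(e)}\Big)^2\le c(E)\sum_ef(e).$$
The middle term is the best mean latency achievable by independent draws. The last term is that of lock-step.

Suppose that the cycles of $H$ are edge-disjoint, as in nested `while` loops without conditionals. For a circulation with value $f_C$ on each cycle $C$, the Cauchy–Schwarz inequality gives
$$\mathcal K^*(f)=\Big(\sum_C\sqrt{c(C)f_C}\Big)^2.$$
Take unit costs, an outer loop of $n$ transitions, and an inner self-loop fired $n$ times on average per outer iteration. Per outer iteration, the three quantities are $4n$, $(n+\sqrt n)^2$ and $2n(n+1)$.

## 7 Irreducible graphs

Without reducibility, the order of instructions can matter, but only by a nearly logarithmic factor.

**Theorem 4 (arbitrary graphs).**

*(a) On every graph, for every length function $\ell$ and every $P>0$, there is a random schedule satisfying (1) with $\Lambda\,\ell(\gamma)$ in place of $\ell(\gamma)$, where*
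$$\Lambda=8+14\ln(2k)\ln\ln(2\mathrm ek).$$
*Hence Theorem 3(a) holds on every graph with $\Lambda\mathcal K^*(f)$ in place of $\mathcal K^*(f)$.*

*(b) There are a constant $c_0>0$ and graphs with arbitrarily large $k$ for which, with unit costs and lengths, $\mathcal K=O(k/\log k)$ and the following holds. For all large $t$, some program has runs of at most $t+k$ steps, and every word of length at most $c_0kt$ contains $\Gamma$ with posterior probability at most $\sqrt k\,\exp(-t/20)$.*

On the graphs of part (b), lock-step is thus optimal up to a constant factor, and the Kraft sum is too small by a factor $\Omega(\log k)$.

## 8 Conclusion

**The cost of vectorization (Sections 3–6).** On a reducible graph, the worst-case cost of long vectorized executions is determined by the shortest cycle through each transition. An optimal schedule can be sampled before the particles are, and it preserves the approximation bounds for the trace semantics.

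**The role of structure (Section 7).** Irreducible control flow can force a logarithmic loss. In expected latency, the loss is never more than $O(\log k\log\log k)$.

**Future directions.** Our results concern instruction cost and truncation error. We have not analyzed the effect of a schedule on the variance of the particle filter, nor measured running times. Two combinatorial questions remain: the optimal rate for words that must contain all runs (Remark 1), and whether the Kraft sum is also exact on planar irreducible graphs.

## References

1. N. Abu-Ghazaleh, P. Wilsey, X. Fan, D. Hensgen. Synthesizing variable instruction issue interpreters for implementing functional parallelism on SIMD computers. *IEEE Trans. Parallel Distrib. Syst.* 8, 1997.
2. M. Ammar, J. Wong. The design of teletext broadcast cycles. *Performance Evaluation* 5, 1985.
3. M. Boreale, L. Collodi. Parallelizable Feynman–Kac models for universal probabilistic programming. arXiv:2603.22463, 2026.
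4. F. Bourdoncle. Efficient chaotic iteration strategies with widenings. *Formal Methods in Programming and Their Applications*, 1993.
5. N. Chopin, O. Papaspiliopoulos. *An Introduction to Sequential Monte Carlo*. Springer, 2020.
6. H. Dance, P. Glaser, P. Orbanz, R. Adams. Efficiently vectorized MCMC on modern accelerators. arXiv:2503.17405, 2025.
7. G. Even, J. Naor, S. Rao, B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *J. ACM* 47, 2000.
8. M. Hecht, J. Ullman. Flow graph reducibility. *SIAM J. Comput.* 1, 1972.
9. R. Holte, A. Mok, L. Rosier, I. Tulchinsky, D. Varvel. The pinwheel: a real-time scheduling problem. *HICSS*, 1989.
10. A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
11. D. Lundén, J. Borgström, D. Broman. Correctness of sequential Monte Carlo inference for probabilistic programming languages. *ESOP*, 2021.
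12. D. Maier. The complexity of some problems on subsequences and supersequences. *J. ACM* 25, 1978.
13. A. Radul, B. Patton, D. Maclaurin, M. Hoffman, R. Saurous. Automatically batching control-intensive programs for modern accelerators. *MLSys*, 2020.
14. V. Ramachandran. A minimax arc theorem for reducible flow graphs. *SIAM J. Discrete Math.* 3, 1990.
15. P. Sanders. Optimizing the emulation of MIMD behavior on SIMD machines. Universität Karlsruhe, 1996.
16. P. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.
17. M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

## Appendix A. Proofs

**Proof of Theorem 1.** Each state determines the transition that it enables. We can therefore realize the scheduled chain on a trace $(\omega_j)$, moving one position along the trace whenever the required instruction is issued. The chain ends at a state $\omega_I$, and the product of its potentials is $\mathrm w_I\ge\mathrm w$.

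The event $\mathcal E=\{\omega_I\in\mathsf T\}$ occurs exactly when the trace terminates with $\Gamma\sqsubseteq\sigma$. On $\mathcal E$ we have $\mathrm w_I=\mathrm w$ and $h(\omega_I)=\check h$. Put
$$Z=\mathbb E[\mathrm w],\qquad z=\mathbb E[\mathrm w1_{\mathcal E}]=Z(1-\varepsilon(\sigma)),\qquad y=\mathbb E[\check h\,\mathrm w1_{\mathcal E}].$$
Then $\mathbb E[\mathrm w_I]=\alpha z$ and $\phi_\sigma(h)=y/(\alpha z)$. Moreover,
$$z\le Z\le\alpha z,\qquad y\le\mathbb E[\check h\,\mathrm w]\le y+M(Z-z).$$
These inequalities give the two-sided bound. Finally, $\alpha\phi_\sigma(h)=y/z$ is the posterior mean of $\check h$ conditional on $\mathcal E$. It differs from the unconditional mean by at most $M\varepsilon(\sigma)$. ∎

**Proof of Lemma 1.** Three facts follow by induction from Definition 4.

- For fixed $j$, the words $X_{j,v}$ are independent.
- The word $X_{j,v}$ contains only edges of period less than $s_j$ that belong to the cluster of $v$ at scale $s_j$.
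- The mean number of occurrences of $e$ in $B_j$ is $\max(1,s_j/p(e))$, because $1+\mathbb EJ=s_{j+1}/s_j$.

The last fact, together with the factors $O_v$, proves the first assertion.

Let $\mathbf B_j$ be a concatenation of independent copies of $B_j$. Let $r_j(\gamma)$ be the expected number of boundaries between copies crossed by the leftmost embedding of $\gamma$ in $\mathbf B_j$. For $a:u\to v$, put
$$\rho_j(a)=\mathrm{Leb}\{s\in(0,\min(p(a),s_j)):o_s(v)\preceq u\}.$$
We prove by induction that
$$s_j\,r_j(\gamma)\le\rho_j(\gamma).\tag{2}$$
The case $j=m$ is the second assertion.

*Base case.* In $\mathbf B_1$, a boundary can be crossed only after a letter $u\to v$ with $v\preceq u$. For $s<s_1$ all clusters are singletons, so such a letter has $\rho_1=s_1$. This proves (2) for $j=1$.

*Splitting the walk.* For the step from $j$ to $j+1$, call a letter *slow* if its period is at least $s_{j+1}$. Write
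$$\gamma=\beta_0a_1\beta_1\cdots a_n\beta_n,$$
where the $a_i$ are slow and the possibly empty words $\beta_i$ have no slow letters. Each $\beta_i$ lies in one cluster $D_i$ at scale $s_j$. This cluster contains the target of $a_i$ and the source of $a_{i+1}$, when these letters exist.

A slow letter occurs exactly once in $B_j$ and exactly once in $B_{j+1}$, and it splits each of them into two independent parts. Whether the leftmost embedding matches $a_i$ at a given occurrence depends only on the preceding text. So, in both $\mathbf B_j$ and $\mathbf B_{j+1}$, the text after the match of $a_i$ has the same law as the text after the first occurrence of $a_i$.

It follows that $r_j(\gamma)=\sum_ir_j^{(i)}$, where $r_j^{(i)}$ is the expected number of boundaries crossed in embedding $\beta_ia_{i+1}$ after the first occurrence of $a_i$. For $i=0$ we start at the beginning of the text, and for $i=n$ we omit $a_{n+1}$. The same decomposition holds for $j+1$.

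*Comparing one piece.* Fix $i$, and let $o$ be the leader of $D_i$. *Reduce* both texts by erasing all letters except $a_{i+1}$ and the edges of $D_i$. In $B_j$, none of the retained letters precedes $X_{j,o}$. The insertions for other clusters are erased entirely.

Thus a reduced $B_{j+1}$ consists of $J+1$ independent reduced copies of $B_j$, with $a_{i+1}$ deleted from all but the last. Since $J$ is geometric, the reduced $\mathbf B_{j+1}$ can be obtained from the reduced $\mathbf B_j$ as follows. Keep each boundary independently with probability $q=s_j/s_{j+1}$, and delete $a_{i+1}$ from each copy whose closing boundary is not kept.

Given an embedding before this operation, we can keep the positions of $\beta_i$ and postpone $a_{i+1}$ to the last copy of its group. This crosses no additional kept boundary. Let $u$ be the source of $a_i$. There are two cases.

- Suppose $i=0$ or $u\prec o$. Both reduced texts then begin with a complete reduced block. Every boundary crossed is kept with probability $q$, independently of the letters. Hence $r_{j+1}^{(i)}\le q\,r_j^{(i)}$.
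- Suppose $o\preceq u$. Then $a_i$ comes after the insertion at $o$. Both reduced texts begin with the same partial copy, whose closing boundary is certainly kept. Later boundaries are kept with probability $q$ as before. Hence $r_{j+1}^{(i)}\le q\,r_j^{(i)}+1-q$.

Let $n'$ be the number of indices in the second case. Summing over $i$ and multiplying by $s_{j+1}$ gives
$$s_{j+1}r_{j+1}(\gamma)\le s_jr_j(\gamma)+(s_{j+1}-s_j)\,n'.$$
Since $H_s=H_{s_j}$ for $s_j\le s<s_{j+1}$, the last term equals $\rho_{j+1}(\gamma)-\rho_j(\gamma)$. This proves (2).

The number of blocks needed is a stopping time, bounded by $|\gamma|$. Wald's identity now gives the latency bound. ∎

**Proof of Lemma 2.** Let $d(v)$ be the distance from $S$ to $v$. For $a:u\to v$, define the reduced length
$$\ell'(a)=\ell(a)+d(u)-d(v)\ge0.$$
Cycles keep their lengths, and $\ell'(\gamma)\le\ell(\gamma)$ for walks from $S$. It suffices to prove $\rho(a)\le\ell'(a)$.

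We use four facts about dominators.

1. If $y$ dominates $x$, there is a walk from $y$ to $x$ of reduced length zero. Take the final part of a shortest path from $S$ to $x$.
2. If $y$ dominates $x$, then $y\preceq x$. Indeed, a simple path from $S$ has no back edge.
3. If $y\ne x$ dominates $x$, then $y$ dominates every predecessor of $x$.
4. The least vertex $y$ of a cycle dominates the whole cycle. The edge entering $y$ must be a back edge, and we apply fact 3 backwards around the cycle.

If $a:u\to v$ is a back edge, fact 1 gives $g(a)\le\ell'(a)$. Hence $\rho(a)\le p(a)\le\ell'(a)$.

Now let $a$ be a forward edge, so that $u\prec v$. Suppose that $0<s<p(a)$ and $o:=o_s(v)\preceq u$. Since $s<P$, the edges of $H_s$ are exactly those lying on cycles of length at most $s$. Its clusters are therefore strongly connected. Take a simple path from $o$ to $v$ in $H_s$, and let $x\to v$ be its last edge.

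By fact 2, $v$ does not dominate $o$. The path from $o$ to $x$ avoids $v$, so $v$ does not dominate $x$ either.

The edge $x\to v$ lies on a cycle $C$ of length at most $s$. By fact 4, the least vertex $y$ of $C$ dominates both $x$ and $v$. Thus $y\ne v$, and fact 3 shows that $y$ dominates $u$.

Follow $a$, then $C$ from $v$ to $y$, and then a walk of reduced length zero from $y$ to $u$. This closed walk contains a cycle through $a$, so
$$p(a)\le g(a)\le\ell'(a)+s.$$
Every $s$ counted in $\rho(a)$ therefore lies in $[p(a)-\ell'(a),\,p(a))$, which proves $\rho(a)\le\ell'(a)$. ∎

**Proof of Theorem 2.** (a) Use the order and periods of Lemma 2. Since $P/p(e)\le1+P/g(e)$, the mean cost of a block is at most $\mathcal KP+c(E)$. Lemmas 1 and 2 give (1).

(b) A walk decomposes into a simple path and cycles, each with at most $k$ edges. Cycles have positive length, so there is a constant $C_1$ such that, for $t\ge1$, a walk of length at most $t$ has at most $C_1t$ letters. Given $\theta>0$, fix $P\ge c(E)/\theta$ and an integer $b\ge C_1P/\theta$.

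Cut the walk into at most $C_1t/b+1$ pieces of at most $b$ letters. Embed the pieces successively in the nested schedule, starting each at a fresh block. The numbers $U_i$ of blocks used are independent. They lie in $[1,b]$, because each block contains every letter. By Lemmas 1 and 2,
$$\mathbb E\sum_iU_i\le C_1t/b+1+t/P\le(1+\theta)t/P+1.$$

Put $n=\lfloor(1+3\theta)t/P\rfloor$. By Hoeffding's inequality, $\Pr(\sum_iU_i>n)\le\exp(-\eta't)$ for large $t$, where $\eta'>0$ does not depend on the walk.

By the law of large numbers, for large $t$ the first $n$ blocks cost at most $n(\mathcal K+2\theta)P$ with probability at least $1/2$. Take these blocks, conditioned on this event. The cost is at most $(1+3\theta)(\mathcal K+2\theta)t$, and the failure probability at most doubles. Choose $\theta$ small enough and put $\eta=\eta'/2$.

(c) For each $e$ with $g(e)<\infty$, take the following run. It follows a simple path to the source of $e$, makes $\lfloor(t-2\ell(E))/g(e)\rfloor$ laps of a shortest cycle through $e$, and follows a simple path to $\mathsf{nil}$. Its length is at most $t$. A word containing all these runs has at least $(t-2\ell(E))/g(e)-1$ occurrences of each such $e$. Multiply by $c(e)$ and sum. ∎

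**Proof of Corollary 1.** For (i), use Theorem 2(b) with a union bound over the $N$ runs, together with Theorem 2(c). For (ii), average Theorem 2(b) over $\Pi$. For the converse, let $\Pi$ be uniform on the runs of Theorem 2(c). ∎

**Proof of Theorem 3.** (a) Averaging (1) over $\Pi$ replaces $\ell(\gamma)$ by $f\cdot\ell$. The infimum of the resulting bound over $P$ is $\big(\sqrt{(f\cdot\ell)\mathcal K(\ell)}+\sqrt{c(E)}\big)^2$. Choose $\ell$ and $P$ nearly optimally.

(b) *A dual solution.* Let $\mathcal A$ be the set of cycle decompositions of $f$, that is, of vectors $\lambda\ge0$ with $\sum_C\lambda_C1_C=f$. It is a nonempty compact polytope. Let $\mathcal D$ be the convex set of positive vectors $x$, indexed by the edges lying on cycles, with $\sum_ec(e)/x_e\le1$. Put
$$F(\lambda,x)=\sum_C\lambda_C\max_{e\in C}x_e.$$

We have $\mathcal K(\ell)\le1$ if and only if some $x\in\mathcal D$ satisfies $\ell(C)\ge\max_{e\in C}x_e$ for every cycle $C$. For fixed $x$, linear programming duality shows that the minimum of $f\cdot\ell$ under these constraints is $\max_{\lambda\in\mathcal A}F(\lambda,x)$. Here we use that any fractional cycle packing under a circulation extends to a decomposition.

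The function $F$ is continuous, linear in $\lambda$ and convex in $x$, and $\mathcal A$ is compact. The minimax theorem [17] therefore gives $\lambda\in\mathcal A$ with $F(\lambda,x)\ge\mathcal K^*(f)$ for all $x\in\mathcal D$. Rescale $x$, and let its coordinates outside $\operatorname{supp}f$ tend to infinity. We obtain, for all positive $x$,
$$F(\lambda,x)\sum_{e\in\operatorname{supp}f}\frac{c(e)}{x_e}\ge\mathcal K^*(f).\tag{3}$$

*The programs.* Put $|\lambda|=\sum_C\lambda_C$, $\zeta=\sum_{n\le2M}n^{-2}$ and $\nu_M=\sum_{n\le M}1/n$. The program $\mathbf G_M$ picks a cycle $C$ with probability $\lambda_C/|\lambda|$. Independently, it picks $n\in\{1,\dots,2M\}$ with probability $1/(\zeta n^2)$. It follows a simple path to $C$, makes $n$ laps, and follows a simple path to $\mathsf{nil}$. Its profile is $L_Mf+O(1)$, where $L_M=\nu_{2M}/(\zeta|\lambda|)\to\infty$.

*The lower bound.* Fix a schedule. We may assume that its mean latency is at most $\mathcal K^*(f)L_M$. For $e\in\operatorname{supp}f$, let $\tau_e(n)$ be the cost of the prefix ending at the $n$-th occurrence of $e$, and put
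$$x_e=\frac1{\nu_{2M}}\sum_{n\le2M}\frac{\tau_e(n)}{n^2}.$$
Making $n$ laps of $C$ costs at least $\max_{e\in C}\tau_e(n)$. So the mean latency is at least $L_MF(\lambda,x)$.

In particular, each $x_e$ is at most a constant $B$ that depends only on $\lambda$ and $\mathcal K^*(f)$. Keeping the terms with $n>M$ gives
$$\tau_e(M)\le\tau^*:=4BM\nu_{2M}.$$

Let $y_i$ be the cost of the first $i$ letters of the schedule. Then
$$\sum_{e\in\operatorname{supp}f}\ \sum_{n\le M}\frac{c(e)}{\tau_e(n)}\le\sum_{i\ge1:\,y_i\le\tau^*}\frac{y_i-y_{i-1}}{y_i}\le1+\ln\frac{\tau^*}{\min_ec(e)}=(1+o(1))\ln M.$$
By Cauchy–Schwarz, $\nu_M^2\le\nu_{2M}\,x_e\sum_{n\le M}1/\tau_e(n)$. Hence $\sum_{e\in\operatorname{supp}f}c(e)/x_e\le1+o(1)$, uniformly in the schedule. Now (3) gives $F(\lambda,x)\ge\mathcal K^*(f)-o(1)$. ∎

**Proof of Theorem 4(a).** Put $\bar g=\min(g,P)$. Given strictly positive edge weights $f$, we construct an order and periods $p\ge\bar g$ such that
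$$f\cdot\rho\le\Lambda\,f\cdot\ell.\tag{4}$$
The periods will be among $P$ and the values of $\bar g$, so only finitely many choices arise. By continuity and the finite minimax theorem, (4) then yields a random choice with $\mathbb E\rho(a)\le\Lambda\ell(a)$ for every $a$. Each choice has mean block cost at most $\mathcal KP+c(E)$, so Lemma 1 gives the result.

*The recursion.* To *split* a subgraph $D$ at scale $s$ along a set of *cut* edges, delete those edges and list the remaining strongly connected components in topological order. Give period $s$ to every edge of $D$ that does not survive inside a component.

First split $H$ at scale $P$ with no cut edges. Then recursively split each component $D$ that has an edge, at scale $s=\max_{e\in D}\bar g(e)$, along a nonempty cut chosen below. The nested topological orders define $\prec$. Scales do not increase along the recursion, and $p\ge\bar g$.

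A cut edge has toll at most its period. Every other edge $u\to v$ has toll zero. To see this, suppose that it receives period $s$, so that $v$ lies in a component $D'$ listed after $u$. All edges with exactly one endpoint in $D'$ have period at least $s$. Below scale $s$, the cluster of $v$ therefore stays within $D'$, and its leader comes after $u$.

It remains to bound the sum, over all splits, of the scale times the $f$-weight of the cut.

*Choosing the cut.* Put $F_0=f\cdot\ell$ and $\mathrm{vol}(e)=f(e)\ell(e)+F_0/k$. The total volume is $2F_0$. Let $W=\mathrm{vol}(D)$.

If some edge $a$ of $D$ has $\ell(a)\ge s/8$, cut it alone. All such cuts together contribute at most $8F_0$.

Otherwise, choose an edge $u\to v$ of $D$ with $\bar g=s$. Distances in $D$ satisfy $d(v,u)>7s/8$. Consider the edges whose source $x$ has $d(v,x)<3s/8$, and those whose target $y$ has $d(y,u)<3s/8$. These two sets are disjoint, so one has volume at most $W/2$. Reversing all edges if necessary, we may assume that it is the first.

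For $0<r<3s/8$, let $U_r=\{x:d(v,x)\le r\}$. Let $E_r$ be the set of edges of $D$ with source in $U_r$, and let $\partial_r$ be the set of those that leave $U_r$. Both are nonempty. Put
$$V(r)=F_0/k+\int_0^rf(\partial_{r'})\,dr'.$$
An edge $a$ belongs to $\partial_{r'}$ for a set of $r'$ of measure at most $\ell(a)$. Hence $V(r)\le\mathrm{vol}(E_r)\le W/2$.

The function $\ln\ln(\mathrm eW/V(r))$ is Lipschitz and nonincreasing, with values between $0$ and $\mu:=\ln\ln(2\mathrm ek)$. At some $r$ where $V'(r)=f(\partial_r)$, its derivative is therefore at least $-8\mu/(3s)$. For this $r$,
$$s\,f(\partial_r)\le\tfrac83\,\mu\,V(r)\ln\frac{\mathrm eW}{V(r)}\le7\mu\,\mathrm{vol}(E_r)\ln\frac{W}{\mathrm{vol}(E_r)}.$$
The second inequality uses that $x\ln(\mathrm eW/x)$ increases on $(0,W]$, and that $\frac83(1+1/\ln2)<7$.

Cut $\partial_r$, and charge each $e\in E_r$ the amount $7\mu\,\mathrm{vol}(e)\ln(W/\mathrm{vol}(E_r))$. Any new component containing $e$ has all its edges in $E_r$. The logarithms charged to $e$ therefore telescope to at most $\ln(2k)$. The total charge is at most $14\mu\ln(2k)F_0$, which proves (4). ∎

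**Proof of Theorem 4(b).** By [10], there are connected $6$-regular graphs on arbitrarily many vertices $n$, with girth $\Omega(\log n)$ and second largest adjacency eigenvalue at most $2\sqrt5$. Orient such a graph along an Euler tour, and add transitions $S\to v_0$ and $v_0\to\mathsf{nil}$ for some vertex $v_0$. Then $k=3n+2$ and $\mathcal K=O(k/\log k)$.

The program takes $t$ uniformly random steps in the oriented graph from $v_0$, returns to $v_0$ by a shortest path, and terminates. All scores are $1$.

Let $Q$ be the transition matrix of the random steps. Then $(Q+Q^\top)/2$ is one sixth of the adjacency matrix. For a vertex set $U$ with $|U|\le n/20$, let $Q_U$ be $Q$ with the entries outside $U\times U$ set to zero. Separating the constant eigenvector gives, for real $x$,
$$x^\top Q_Ux\le\big(\sqrt5/3+|U|/n\big)\|x\|^2\le0.8\,\|x\|^2.$$
The Perron root of $Q_U$ is thus at most $0.8$. With $z=9/8$, the series $\sum_j(zQ_U)^j$ converges to $(I-zQ_U)^{-1}$. This matrix has norm at most $10$, because $x^\top(I-zQ_U)x\ge0.1\|x\|^2$.

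Put $b=\lfloor t/40\rfloor$. Cut a word of length at most $b\lfloor n/40\rfloor$ into $b$ pieces of at most $n/40$ letters. Let $U_i$ be the set of endpoints, in the oriented graph, of the letters of the $i$-th piece. Then $|U_i|\le n/20$.

If the word contains the $t$ random steps, these split into $b$ consecutive, possibly empty subwalks, the $i$-th using only edges within $U_i$. The probability of this is at most
$$\sum_{t_1+\dots+t_b=t}\delta_{v_0}^\top Q_{U_1}^{t_1}\cdots Q_{U_b}^{t_b}\mathbf 1\ \le\ z^{-t}\,\delta_{v_0}^\top\prod_{i=1}^b(I-zQ_{U_i})^{-1}\mathbf 1\ \le\ (8/9)^t\,10^b\sqrt n.$$
The last expression is at most $\sqrt n\exp(-t/20)$. Since $b\lfloor n/40\rfloor\ge c_0kt$ for an absolute constant $c_0>0$ and all large $n$ and $t$, the claim follows. ∎
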